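\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sM}{\mathsf M}
\newcommand{\sO}{\mathsf O}
\newcommand{\sT}{\mathsf T}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\He}{He}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[The critical friction of momentum SGD]{The critical friction of momentum stochastic gradient descent with isotropic machine learning noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

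\begin{document}

\begin{abstract}
We study the continuous-in-time model of momentum stochastic gradient descent (MSGD) on smooth Polyak-\L ojasiewicz functions with condition number $\kappa$. The noise is isotropic, with total variance $\sigma$ times the loss. A theorem of Gess and Kassing gives exponential convergence if the friction exceeds $\kappa\sigma/4$. We prove that in dimension $d\ge2$ the critical friction is $\kappa^{(d+1)/(d+5)}\sigma$, up to constants depending on $d$ and a power of $\log\kappa$. Without momentum, small isotropic noise is tolerated uniformly in $\kappa$. Hence the dependence on $\kappa$ is caused by inertia, which can turn arbitrarily weak isotropic noise into a steady motion uphill.
\end{abstract}

\maketitle

\section{Introduction}
In overparametrized learning problems, the variance of a stochastic gradient is at most proportional to the loss. Gess and Kassing~\cite{GK} analyze momentum stochastic gradient descent (MSGD) under this assumption. Their model in continuous time is
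\begin{equation}\label{eq:MSGD}
dX_t=V_t\,dt,\qquad dV_t=-(\mu V_t+\nabla f(X_t))\,dt+\Sigma(X_t)\,dW_t,
\end{equation}
where $\mu>0$ is the friction and $\|\Sigma\|_F^2\le\sigma f$. The objective function $f\in C^2(\R^d)$ has infimum $0$ and satisfies the Polyak-\L ojasiewicz (PL) inequality together with a smoothness bound,
\begin{equation}\label{eq:PL}
|\nabla f|^2\ge 2Lf,\qquad \|\Hess f\|\le C_L .
\end{equation}
We write $\cC_d(\kappa)$ for the class of such functions $f\not\equiv0$ for which \eqref{eq:PL} holds on all of $\R^d$ with $C_L/L=\kappa$. By \cite[Theorem~4.1]{GK}, $\E[f(X_t)]$ decays exponentially if
\begin{equation}\label{eq:GK}
\mu>\kappa\sigma/4 .
\end{equation}

The proof of \eqref{eq:GK} allows the noise to point in the worst direction at every point. The simplest model of machine learning noise, studied by Wojtowytsch~\cite{Woj}, has no preferred direction:
\begin{equation}\label{eq:iso}
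\Sigma(x)=\sqrt{\sigma f(x)/d}\;I_d=\sqrt{2\mu\eps f(x)}\;I_d,\qquad \eps:=\frac{\sigma}{2d\mu}.
\end{equation}
We assume \eqref{eq:iso} throughout. Then \eqref{eq:MSGD} describes a particle in a heat bath of temperature $\eps f(x)$. The model of plain stochastic gradient descent (SGD) at the same temperature is
\begin{equation}\label{eq:SGD}
d\hat X_t=-\nabla f(\hat X_t)\,dt+\sqrt{2\eps f(\hat X_t)}\,dW_t .
\end{equation}
This process is reversible. If $\eps$ is below a constant depending only on $d$, it converges on every PL function, however large $\kappa$ is (Proposition~\ref{prop:SGD}). We ask whether momentum preserves this property and, if not, how much friction is needed.

Call an initial law \emph{regular} if it has a bounded, compactly supported density. Let $r_d(\kappa)$ be the infimum of all $r>0$ such that $\E[f(X_t)]\to0$ whenever $f\in\cC_d(\kappa)$, $\mu>r\sigma>0$ and $(X_0,V_0)$ has a regular law.

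\begin{theorem}[See Theorem~\ref{thm:upper} and Theorem~\ref{thm:lower}]\label{thm:main}
Let $d\ge2$. There are $c,C>0$, depending only on $d$, such that for all sufficiently large $\kappa$
\[
c\,(\log\kappa)^{-4d}\,\kappa^{\frac{d+1}{d+5}}\le r_d(\kappa)\le C\,\kappa^{\frac{d+1}{d+5}} .
\]
\end{theorem}

The upper bound improves \eqref{eq:GK} by a power of $\kappa$ in every fixed dimension. In the plane, for example, $\kappa$ is replaced by $\kappa^{3/7}$. It covers all ratios $\mu/\sqrt{C_L}$ and allows non-compact sets of minima. The lower bound comes from a smooth function whose only critical point is its minimum. If MSGD is started far from this point, its energy grows exponentially with probability close to one, while \eqref{eq:SGD} converges.

The exponent has a heuristic explanation. Let $C_L=1$, and measure $f$ in units of the temperature and lengths in units of $\sqrt{\eps f}$. The PL inequality then guarantees a slope $1/N$, where $N\approx\sqrt{\eps\kappa}$. The slowest descent occurs when a basin of volume $N^d$ drains through a channel of width $1$ and length $N$. It has rate $N^{-(d+1)}$. On the other hand, ripples of unit size in $f$ create temperature differences of size $\eps$. A particle with inertia can use them to climb at rate $\eps^2$. The two rates balance when $\eps^2(\eps\kappa)^{(d+1)/2}\approx1$.

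\medskip
\textbf{Overview of the literature:}
The closest earlier result is \cite[Theorem~4.1]{GK}. It extends the analysis of the heavy ball equation in \cite{AGV} and, unlike ours, applies to general $\Sigma$ and to local PL inequalities. We are not aware of an earlier improvement of \eqref{eq:GK} on the class $\cC_d(\kappa)$. For SGD, the standard step-size restriction under the PL inequality contains the same factor $\kappa$ \cite{BBM}. This factor can be removed under an aiming condition \cite{LDB}, or in a small neighborhood of the minima \cite{KK}; see \cite{KW} for a local analysis of the deterministic heavy ball method. For linearized dynamics dominated by noise, momentum changes the stability threshold to leading order only through an effective step-size \cite{AAW}, the analogue of our $\eps$. The effect found here is not visible in such local analyses, since our example is quadratic near its minimum. Other examples in which state-dependent noise misleads SGD appear in \cite{ZLSU}.

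The invariant density $f^{-1-1/\eps}$ of \eqref{eq:SGD} is given in \cite{Woj}. Functional inequalities for Gibbs measures of PL functions at low temperature are proved in \cite{CS,GHS}. We need a Hardy inequality with the correct power of $\kappa$, and prove it by chaining local Poincar\'e inequalities. Our Lyapunov functional is that of Dolbeault, Mouhot and Schmeiser~\cite{DMS}, used with a weight that is only approximately invariant.

Transport driven by a space-dependent temperature goes back to B\"uttiker~\cite{But} and Landauer~\cite{Lan}; see \cite{BB} for weak friction. In these works the current is due to a phase shift between temperature and potential. Here the temperature is a function of the potential, so the overdamped current vanishes. We use a correction due to inertia, which is related to the heat transport discussed in \cite{CBEA}. We compute it with the classical Hermite expansion of the Kramers equation \cite{Ris}. The reduction of a growth rate to an average over a compact quotient follows Khasminskii~\cite{Kha}.

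\medskip
\textbf{The paper is organized as follows:}
Section~\ref{sec:land} contains weighted inequalities for PL functions and the result for SGD. Section~\ref{sec:upper} proves the upper bound in Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves the lower bound.

\medskip
\textbf{Notation:}
The energy is $H(x,v)=f(x)+|v|^2/2$, and $H_t=H(X_t,V_t)$. The generator of \eqref{eq:MSGD} is $\cL$. A dot denotes the Euclidean scalar product. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the $L^2$-space specified in the context. Positive constants $c,C$ depend only on $d$, while $C'$ may depend on all data. They may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. We always take $\eps$ smaller than a constant depending on $d$.

\section{Loss landscape and isotropic noise}\label{sec:land}
Replacing $(f,\mu,\sigma)$ by $(s^2f,s\mu,s\sigma)$ amounts to a linear time change in \eqref{eq:MSGD} and \eqref{eq:SGD}, and preserves $\eps$ and $\kappa$. In this section we let $f\in\cC_d(\kappa)$ and normalize $C_L=1$.

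We have $|\nabla f|^2\le2f$, see \cite[Lemma~2.1]{GK}. Thus $\sqrt f$ is Lipschitz and both equations are well posed. By \cite[Theorem~2.16]{RB}, the set $\{f=0\}$ is locally a $C^1$-submanifold. The points at which it has dimension $d$ form an open and closed subset of $\R^d$, which is empty since $f\not\equiv0$. Hence $\Omega=\{f>0\}$ has full Lebesgue measure.

For $\beta\in[\frac1{2\eps},\frac2\eps]$ consider on $L^2(f^{-\beta}dx)$ the operator
\[
\sA_\beta\phi=-f^{\beta}\dv(\eps f^{1-\beta}\nabla\phi)=-\eps f\Delta\phi+\eps(\beta-1)\nabla f\cdot\nabla\phi .
\]
Its intrinsic metric $|dx|/\sqrt{\eps f}$ is complete on $\Omega$, because $\sqrt f$ is Lipschitz and vanishes on $\partial\Omega$. Therefore $\sA_\beta$ is essentially self-adjoint on $C_c^\infty(\Omega)$. We refer to \cite{BGL} for this criterion, for Bochner's formula and for standard facts on Poincar\'e inequalities.

The next lemma bounds the spectrum of $\sA_\beta$ from below. It is the only place where $\kappa$ enters the convergence proofs.

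\begin{lemma}\label{lem:hardy}
Let $N=\sqrt{1+\eps\kappa}$. For all $\phi\in C_c^\infty(\Omega)$,
\[
\int\phi^2f^{-\beta}\,dx\le CN^{d+1}\int\eps f|\nabla\phi|^2f^{-\beta}\,dx .
\]
\end{lemma}

\begin{proof}
Let $h>0$ and $r=\sqrt{\eps h}$. For $x$ with $f(x)\le h$ define the convex set
\[
K_h(x)=\{y\in B_{3r}(x):f(x)+\nabla f(x)\cdot(y-x)\le h+5r^2\}.
\]
By Taylor's formula,
\[
B_{3r}(x)\cap\{f\le h+r^2/2\}\subset K_h(x)\subset\{f\le(1+10\eps)h\}.
\]
In particular, if $f(x')\le h$ and $|x'-x|\le r$, then $K_h(x)$ contains the half ball $\{y\in B_r(x'):\nabla f(x')\cdot(y-x')\le0\}$. A convex set $K$ satisfies the Poincar\'e inequality with constant $(\operatorname{diam}K)^2/\pi^2$, see \cite{Beb}. So if convex sets $K,K'$ have diameter at most $6r$ and share a volume $cr^d$, the means of $\phi$ over them satisfy
\begin{equation}\label{eq:means}
|\phi_K-\phi_{K'}|^2\le Cr^{2-d}\int_{K\cup K'}|\nabla\phi|^2 .
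\end{equation}

Fix $x$ with $f(x)\le h$. Let $h_j=e^{-j\eps}h$ and $r_j=\sqrt{\eps h_j}$. Let $x_j$ be the first point of the gradient flow from $x$ at which $f\le h_j$. By the PL inequality, $\sqrt f$ decreases by at least $(2\kappa)^{-1/2}$ per unit length along the flow. Hence the arc from $x_j$ to $x_{j+1}$ has length at most $Nr_j$.

Choose a shortest sequence $x_j=p_0,\dots,p_n=x_{j+1}$ of points on this arc with $|p_i-p_{i+1}|\le r_j$. Then $n\le N+1$. By minimality, non-consecutive points have distance greater than $r_j$, so the sets $K_{h_j}(p_i)$ have bounded overlap. Apply \eqref{eq:means} along these sets, followed by $K_{h_{j+1}}(x_{j+1})$. Writing $\phi_j$ for the mean over $K_{h_j}(x_j)$, we obtain from the Cauchy-Schwarz inequality
\[
|\phi_j-\phi_{j+1}|^2\le CNr_j^{2-d}\int_{U_j(x)}|\nabla\phi|^2,
\]
where $U_j(x)=B_{4(j+1)Nr}(x)\cap\{f\le(1+10\eps)h_j\}$. Since $\phi_j=0$ for large $j$, we have $\phi_0^2\le C\sum_j(j+1)^2|\phi_j-\phi_{j+1}|^2$. With the Poincar\'e inequality on $K_h(x)$, this gives
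\[
\int_{B_{3r}(x)\cap\{f\le h\}}\phi^2\le CN\sum_{j\ge0}(j+1)^2e^{jd\eps/2}\,\eps h_j\int_{U_j(x)}|\nabla\phi|^2 .
\]
Sum over a maximal $r$-separated set of points $x\in\{f\le h\}$. Each point of $\R^d$ lies in at most $C(j+1)^dN^d$ of the sets $U_j(x)$, so
\[
\int_{\{f\le h\}}\phi^2\le CN^{d+1}\sum_{j\ge0}(j+1)^{d+2}e^{jd\eps/2}\,\eps h_j\int_{\{f\le(1+10\eps)h_j\}}|\nabla\phi|^2 .
\]
Integrate against $\beta h^{-\beta-1}dh$. The left side becomes $\int\phi^2f^{-\beta}$, and the $j$-th summand becomes
\[
(j+1)^{d+2}e^{-j\eps(\beta-d/2)}\frac{\beta(1+10\eps)^{\beta-1}}{\beta-1}\int\eps f^{1-\beta}|\nabla\phi|^2 .
\]
The sum of these coefficients is at most $C$.
\end{proof}

\begin{lemma}\label{lem:elliptic}
Let $b=\sqrt{\eps/f}\,\nabla f$, so that $|b|^2\le2\eps$. For $\phi\in C_c^\infty(\Omega)$, with norms in $L^2(f^{-\beta}dx)$,
\begin{align}
\|\eps f\Hess\phi\|&\le C\bigl(\|\sA_\beta\phi\|+\|\sqrt{\eps f}\,\nabla\phi\|\bigr),\label{eq:bochner}\\
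\|b\phi\|&\le C\eps\bigl(\|\phi\|+\|\sqrt{\eps f}\,\nabla\phi\|\bigr).\label{eq:bphi}
\end{align}
\end{lemma}

\begin{proof}
We have $\Hess\log f\ge-3/f$. Bochner's formula for the weight $f^{2-\beta}$ gives
\[
\|\eps f\Hess\phi\|^2\le\|\sA_\beta\phi-\eps\nabla f\cdot\nabla\phi\|^2+3\beta\eps\|\sqrt{\eps f}\,\nabla\phi\|^2 .
\]
Since $\eps\nabla f=\sqrt{\eps f}\,b$, this proves \eqref{eq:bochner}. Integration by parts yields
\[
\|b\phi\|^2=\frac\eps\beta\int(\phi^2\Delta f+2\phi\nabla\phi\cdot\nabla f)f^{-\beta}
\le C\eps^2\|\phi\|^2+C\eps\|b\phi\|\,\|\sqrt{\eps f}\,\nabla\phi\|,
\]
which implies \eqref{eq:bphi}.
\end{proof}

Decay of the transition semigroup in a weighted space implies convergence of the process.

\begin{lemma}\label{lem:moments}
Let $(\mathcal P_t)$ be the semigroup of \eqref{eq:MSGD}. Suppose that $m_0>0$ and that $\|\mathcal P_tg\|\le C'e^{-m_0t}\|g\|$ in $L^2(H^{-\beta})$ for all $g\in C_c^\infty(\{H>0\})$. Then $\E[H_t]\le C'e^{-\eps m_0t/4}$ for every regular initial law. The same holds for \eqref{eq:SGD}, with $f$ in place of $H$.
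\end{lemma}

\begin{proof}
By the Cauchy-Schwarz inequality, $\E[g(X_t,V_t)]\le C'e^{-m_0t}\|g\|$. Let $p=(d+2)/2$ and $r\in(0,1]$. By monotone approximation, the bound extends to
\[
g=H^p(1+|x|^2)^{-d/2}\mathbf 1_{\{H>r\}},
\]
whose norm is at most $C'r^{-1/\eps}$. With $r=e^{-\eps m_0t/2}$ we get
\[
\E[H_t^p(1+|X_t|^2)^{-d/2}]\le r^p+C'e^{-m_0t}r^{-1/\eps}\le C'r^p .
\]
H\"older's inequality and the equation for $X$ now give
\[
\E[H_t]\le C'r\,\E[1+|X_t|^2]\le C'e^{-\eps m_0t/2}\Bigl(1+(1+t)\int_0^t\E[H_s]\,ds\Bigr).
\]
By Gronwall's inequality the integral is bounded, and the claim follows. Each step also applies to \eqref{eq:SGD}.
\end{proof}

\begin{proposition}\label{prop:SGD}
There is $\eps_0>0$, depending only on $d$, with the following property. For all $\eps\le\eps_0$, $\kappa\ge1$, $f\in\cC_d(\kappa)$ and all regular initial laws, $\E[f(\hat X_t)]$ decays exponentially.
\end{proposition}

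\begin{proof}
The semigroup of \eqref{eq:SGD} is $e^{-t\sA_\beta}$ with $\beta=1+1/\eps$. Apply Lemma~\ref{lem:hardy} and Lemma~\ref{lem:moments}.
\end{proof}

\section{Convergence above the critical friction}\label{sec:upper}
The main result of this section holds in all dimensions $d\ge1$.

\begin{theorem}\label{thm:upper}
There are $c,C>0$ with the following property. Let $f\in\cC_d(\kappa)$, let the initial law be regular, and assume that
\[
\mu\ge C\kappa^{\frac{d+1}{d+5}}\sigma .
\]
Set
\[
m=c\,\eps\,\frac{\mu C_L}{\mu^2+C_L}\,(1+\eps\kappa)^{-\frac{d+1}2}.
\]
Then:
\begin{enumerate}
\item[(i)] $\E[H_t]\le C'e^{-mt}$ for all $t\ge0$.
\item[(ii)] For every $m'<m$, $e^{m't}H_t\to0$ almost surely.
\item[(iii)] $X_t$ converges almost surely to a minimum of $f$.
\end{enumerate}
\end{theorem}

\begin{remark}
Taking uniform initial laws on balls shows that (ii) and (iii) hold for Lebesgue almost every deterministic starting point.
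\end{remark}

\subsection{Lyapunov estimates}
We begin with a version of the argument in \cite{DMS} that will also be used in Section~\ref{sec:lower}. Consider an $L^2$-space of functions of a position and a velocity, with respect to a product measure that is finite in the velocity. Write $g=\bar g+g^\perp$, where $\bar g$ is the velocity average. Let $\sB$ be a closed, densely defined operator that maps functions of the position to functions with velocity average zero. Put $\sA=\sB^*\sB$, $\phi_g=(1+\sA)^{-1}\bar g$ and
\[
J(g)=\langle g,\sB\phi_g\rangle,\qquad D(g)=\langle\bar g,\sA\phi_g\rangle=\|\sA\phi_g\|^2+\|\sB\phi_g\|^2 .
\]
Note that $|J(g)|\le\|g\|^2$.

\begin{lemma}\label{lem:cross}
Let $t\mapsto g$ be differentiable in $L^2$. Suppose that $n\ge\|g^\perp\|$ and that, for all $\phi$ in a core of $\sA$,
\[
|\langle\dot g,\phi\rangle|\le n(\|\phi\|+\|\sB\phi\|),\qquad
|\langle\dot g,\sB\phi\rangle-\langle\bar g,\sA\phi\rangle|\le n(\|\sA\phi\|+\|\sB\phi\|).
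\]
Then $\frac d{dt}J(g)\ge\frac12D(g)-3n^2$.
\end{lemma}

\begin{proof}
The two bounds extend to the domains of $\sB$ and $\sA$, respectively. Let $\psi=(\sB(1+\sA)^{-1})^*g^\perp$. The polar decomposition of $\sB$ shows that $\|\psi\|+\|\sB\psi\|\le2\|g^\perp\|$. Hence
\[
\tfrac d{dt}J(g)=\langle\dot g,\sB\phi_g\rangle+\langle\dot g,\psi\rangle\ge D(g)-n\sqrt{2D(g)}-2n^2 .\qedhere
\]
\end{proof}

We again normalize $C_L=1$. In the variable $w=v/\sqrt{\eps f(x)}$,
\[
\cL=\sT+\mu\sO,\qquad \sT=v\cdot\nabla_x-\nabla f\cdot\nabla_v,\qquad \sO=\Delta_w-w\cdot\nabla_w .
\]
The two parts preserve different weights. Let
\[
\nu_1(w)=e^{-|w|^2/2},\qquad \nu_2(w)=(1+\eps|w|^2/2)^{-1/\eps}\ge\nu_1(w).
\]
Then $\sO$ preserves $f^{-1/\eps}\nu_1$, while $\sT$ preserves $f^{-1/\eps}\nu_2=H^{-1/\eps}$. We mix them according to the size of the friction:
\[
\theta=\frac1{1+\mu^2},\qquad \nu=(1-\theta)\nu_1+\theta\nu_2,\qquad \rho=f^{-1/\eps}\nu .
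\]
The weight $\rho$ extends to a $C^1$-function on $\{H>0\}$ and lies between $\theta H^{-1/\eps}$ and $H^{-1/\eps}$. Up to a constant factor, $\rho\,dx\,dv$ is the product measure $f^{-\beta}dx\,\nu(w)\,dw$ with $\beta=1/\eps-d/2$. We work in the $L^2$-space of this product measure. The finitely many moments of $\nu_2$ used below are at most $C$.

With $b$ from Lemma~\ref{lem:elliptic} and $u=\eps|w|^2/(2+\eps|w|^2)$, direct computation gives
\begin{align}
\sT\log\rho&=\tfrac12(1-\theta)\,|w|^2(b\cdot w)\,\nu_1/\nu,\label{eq:Trho}\\
\int\psi\,\sO g\,\nu\,dw&=-\int\nabla_w\psi\cdot\nabla_wg\,\nu\,dw-\theta\int\psi\,u\,w\cdot\nabla_wg\,\nu_2\,dw.\label{eq:Oform}
\end{align}
For $\psi=g$, the last term equals $-\theta\int\Psi g^2\nu_2\,dw$, where
\[
\Psi=-\frac{\dv(uw\nu_2)}{2\nu_2}=\frac{u^2}\eps-u\Bigl(\frac d2+1-u\Bigr).
\]
The next lemma shows that the lack of invariance of $\rho$ costs only terms of second order.

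\begin{lemma}\label{lem:velocity}
Let $b\in\R^d$ with $|b|^2\le2\eps$, and let $g$ be a bounded Lipschitz function of $w$ with $\nu$-average $\bar g$. Put $\mathcal N^2=\int(|\nabla g|^2+(g^\perp)^2)\nu$. Then
\[
\int|\nabla g|^2\nu+\theta\int\Psi g^2\nu_2+\frac{\mu\theta}4\int g^2|w|^2(b\cdot w)\nu_1
\ge c\,\mathcal N^2-C\theta(\eps^2+|b|^2)\bar g^2 .
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:micro}
\mathcal N^2\le CI,\qquad I:=\int|\nabla g|^2\nu+\theta\int\frac{u^2}{2\eps}(g^\perp)^2\nu_2 .
\end{equation}
On $K=\{\eps|w|^2\le1\}$ we have $-\Hess\log\nu_2\ge2/9$. Thus $\nu_1$ and $\mathbf 1_K\nu_2$ satisfy Poincar\'e inequalities with constant $C$. Both weights are bounded below on the unit ball, so in both inequalities we may subtract the Lebesgue mean $g_0$ of $g$ over that ball. Hence $\int(g-g_0)^2\nu'\le CI$ for $\nu'=\nu-\theta\mathbf 1_{K^c}\nu_2$. Since $u\ge1/3$ on $K^c$, also $\int(g^\perp)^2(\nu-\nu')\le CI$. As $\int g^\perp\nu=0$, these two bounds give $|g_0-\bar g|^2\le CI$, and \eqref{eq:micro} follows.

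Now expand $g^2=\bar g^2+2\bar gg^\perp+(g^\perp)^2$ in the claim. We have
\[
\int\Psi\nu_2=0,\qquad\int\Psi^2\nu_2\le C\eps^2,\qquad\Psi\ge\frac{u^2}{2\eps}-C\eps .
\]
The terms with $\bar g^2$ vanish. Since $\mu\theta\le\sqrt\theta$, the mixed terms are at most $C\sqrt\theta(\eps+|b|)|\bar g|\mathcal N$ in absolute value. By \eqref{eq:micro} and Young's inequality, it remains to show that
\begin{equation}\label{eq:cubic}
\mu\theta\sqrt\eps\int(g^\perp)^2|w|^3\nu_1\le C\eps^{1/6}\mathcal N^2 .
\end{equation}
On $\{|w|\le(1+\mu)\eps^{-1/3}\}$ we use $\mu(1+\mu)\theta\le2$, $\nu_1\le\nu$ and the Gaussian inequality
\begin{equation}\label{eq:gauss}
\int\psi^2|w|^2\nu_1\le C\int(|\nabla\psi|^2+\psi^2)\nu_1 .
\end{equation}
On the complement, $\log(\nu_2/\nu_1)\ge c\min(\eps|w|^4,|w|^2)\ge c|w|$. There we get $|w|^3\nu_1\le C|w|^{-2}\nu_2\le C\theta\nu_2\le C\nu$. This proves \eqref{eq:cubic}.
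\end{proof}

\subsection{The rate of convergence}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i): Let $g_0\in C_c^\infty(\{H>0\})$ and $g=\mathcal P_tg_0$. We first justify the computations below. For every $j\ge2$, It\^o's formula bounds the expectations of $H_t^j$ and $(1+|X_t|^2+|V_t|^2)^{-j}$ by $e^{C't}$ times their initial values. So the probability of lying in the support of $g_0$ at time $t$ is
\[
O\bigl(\min\{H(x,v),(1+|x|+|v|)^{-1}\}^j\bigr)
\]
for every $j$, locally uniformly in $t$. The solution depends on its starting point in an $L^2$-Lipschitz way. By the Cauchy-Schwarz inequality, $g$ is therefore Lipschitz, and $g$, $\nabla g$ and $\dot g=\mathcal P_t\cL g_0$ have the same decay. In particular, $t\mapsto g$ is $C^1$ in $L^2(\rho)$. Mollifying $\nabla f$ and $\sqrt f$ shows that $\dot g=\sT g+\mu\sO g$ in distributions. All three terms lie in $L^2(\rho)$, and we may integrate by parts.

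Put $\mathcal N^2=\|\nabla_wg\|^2+\|g^\perp\|^2$. By \eqref{eq:Trho}, \eqref{eq:Oform}, the identity $1-\theta=\mu^2\theta$ and Lemma~\ref{lem:velocity},
\begin{equation}\label{eq:L2}
\tfrac d{dt}\|g\|^2\le-c\mu\mathcal N^2+C\mu\theta\bigl(\eps^2\|\bar g\|^2+\|b\bar g\|^2\bigr).
\end{equation}

Let $\sB\phi=v\cdot\nabla\phi$. Then $\sA$ is a multiple of $\sA_\beta$, with a factor between $c$ and $C$. Write $\bar g=\phi_g+\sA\phi_g$. We apply \eqref{eq:bphi} to the first summand and $|b|^2\le2\eps$ to the second. Since $\|\phi_g\|^2+\|\sB\phi_g\|^2\le\|\bar g\|^2$, this gives
\begin{equation}\label{eq:bg}
\|b\bar g\|^2\le C\eps^2\|\bar g\|^2+C\eps D(g).
\end{equation}

Next we check the assumptions of Lemma~\ref{lem:cross}. The function $\chi=\sT\log\rho$ is odd in $w$ and bounded by $|w|^3$. For $\phi\in C_c^\infty(\Omega)$,
\begin{align*}
\langle\sT g,\phi\rangle&=-\langle g^\perp,\sB\phi+\chi\phi\rangle,\\
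\langle\sT g,\sB\phi\rangle&=\langle\bar g,\sA\phi\rangle-\langle g^\perp,\ \eps f\,w\cdot(\Hess\phi)w+\chi\sB\phi\rangle .
\end{align*}
In the second line we used that $\nabla f\cdot\nabla\phi$ is orthogonal to $g^\perp$. By \eqref{eq:Oform},
\[
|\langle\sO g,\phi\rangle|\le C\mathcal N\|\phi\|,\qquad|\langle\sO g,\sB\phi\rangle|\le C\mathcal N\|\sB\phi\|.
\]
Together with \eqref{eq:bochner}, this shows that Lemma~\ref{lem:cross} applies with $n=C(1+\mu)\mathcal N$.

Set $E=\|g\|^2-c_1\mu\theta J(g)$ with a small constant $c_1$, so that $E\asymp\|g\|^2$. For small $\eps$, Lemma~\ref{lem:cross}, \eqref{eq:L2} and \eqref{eq:bg} give
\[
\dot E\le-c\mu\mathcal N^2-c\mu\theta D(g)+C\mu\theta\eps^2\|\bar g\|^2 .
\]
By Lemma~\ref{lem:hardy} and the spectral theorem, $D(g)\ge cN^{-(d+1)}\|\bar g\|^2$. Moreover,
\[
\eps^2N^{d+1}\le C\bigl(\eps\kappa^{\frac{d+1}{d+5}}\bigr)^{\frac{d+5}2}+C\eps^2,
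\]
which is small if the constant in the assumption on $\mu$ is large. Hence $\dot E\le-c\mu\theta N^{-(d+1)}E$. Lemma~\ref{lem:moments} and the time change give (i).

(ii): The process $e^{-\sigma t/2}H_t$ is a non-negative supermartingale. Thus $\P(\sup_{t\in[j,j+1]}H_t\ge\delta)\le C'e^{-mj}/\delta$ for all $\delta>0$, and the Borel-Cantelli lemma applies.

(iii): By (ii), $|V_t|$ is integrable in time and $f(X_t)\to0$.
\end{proof}

\section{Divergence below the critical friction}\label{sec:lower}
We now show that the exponent in Theorem~\ref{thm:upper} is optimal for $d\ge2$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$. There are $\eps_0,C>0$ such that, for all $\mu,\sigma>0$ with $\eps\le\eps_0$, there is a $C^\infty$-function $f\in\cC_d(\kappa)$ with
\[
\kappa\le C\eps^{-\frac{d+5}{d+1}}\log^{4d}(1/\eps)
\]
and the following properties.
\begin{enumerate}
\item[(i)] The only critical point of $f$ is $0$, and $f$ is quadratic near $0$.
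\item[(ii)] There are $s,H_*>0$ such that, for every starting point with $H_0>H_*$,
\[
\P\Bigl(\liminf_{t\to\infty}\tfrac1t\log H_t>0\Bigr)\ge1-(H_*/H_0)^s .
\]
\item[(iii)] For every regular initial law on $\{H>H_*\}$, $\sup_t\E[f(X_t)]=\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite[Remark~4.3]{GK}, MSGD is compared with SGD driven by the same matrix $\Sigma$. If the friction is tuned to $\kappa$, MSGD tolerates more noise. If the friction is chosen without knowing $\kappa$, the comparison can be reversed. For a small fixed $\sigma$, SGD converges on every PL function by Proposition~\ref{prop:SGD}, while each fixed $\mu\ge1$ fails on some PL function.
\end{remark}

\begin{remark}
We do not know whether the logarithm in Theorem~\ref{thm:main} can be removed. The construction uses two coordinates and gives no lower bound for $d=1$.
\end{remark}

By the time change we may take $\mu=1$. In this section $N$ is defined by $\eps=N^{-(d+1)/2}$, and
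\[
\ell=\log N,\qquad M=N\ell^{2d},\qquad R=N\ell^3,\qquad h=\log(N/\ell^2).
\]
We will choose a small amplitude $a$ and then a small frequency $k_0$, both depending only on $d$. Let $k\in\frac{2\pi}N\Z$ with $k=k_0+O(1/N)$. The constants $c,C$ do not depend on $a$ and $k_0$. All estimates hold for $N$ large in terms of $a,k_0$, and $o(\cdot)$ refers to $N\to\infty$. Since $d\ge2$, we have $\eps M\ell^j\to0$ for every $j$.

\subsection{The objective function}
We first build a periodic landscape in coordinates $q=(y,z,q')\in\R\times\R\times\R^{d-2}$, with $r=|q'|$. For $d=2$ we set $r=0$. The landscape consists of layers perpendicular to the $z$-axis. They carry ripples in the $y$-direction and are separated by walls with narrow holes.

Fix a smooth non-decreasing function $\omega$ with $\omega=0$ on $(-\infty,1]$ and $\omega=1$ on $[2,\infty)$. Write $|y|_N=\operatorname{dist}(y,N\Z)$ and $\hat z=\ell\,(|z|_M/M-1/4)$. Define
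\begin{gather*}
\zeta(z)=1-\omega(\hat z),\qquad\varphi(z)=1-\omega(\hat z-1),\qquad\psi(z)=\omega(\hat z-2),\\
b_1(y)=1-\omega\bigl((N/2-|y|_N)/\ell^2\bigr),\qquad b_2(y)=\omega(|y|_N/\ell^2),\\
u(y)=-\sin y-\tfrac12\sin2y .
\end{gather*}
As $|z|_M$ increases, $\varphi$ first switches off the ripples, and then $\psi$ raises the wall. The functions $b_1\le b_2$ are non-decreasing in $|y|_N$, and they agree unless $\ell^2\le|y|_N\le N/2-\ell^2$.

Let $K$ be the convolution of $|y|_N/N$ with a fixed even mollifier supported in $[-1,1]$. Let $S_0$ be the $M$-periodic function with $S_0(0)=0$ and $S_0'=2a|\varphi'|-4a/M$. Put
\begin{multline*}
P_b(q)=K(y)+h\bigl((1-\psi)b_1+\psi b_2\bigr)+(d-2)h\,\psi\,\omega(r/\ell^2)\\
+a\varphi\,u(ky)+S_0(z).
\end{multline*}
This function is smooth and periodic in $(y,z)$, with $-C\le P_b\le C\ell$ and $|\nabla_{y,z}P_b|\le Ck$. On the support of $\zeta$ it equals $U(y)+S_0(z)$, where
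\[
U(y)=K(y)+hb_1(y)+au(ky).
\]

To confine $q'$, let $\Gamma_0(r)=\sqrt{1+r^2}/N+r^2/N^2$. Choose a smooth $\Gamma$ with $2N^{-2}\le\Gamma''\le1/4$ such that $\Gamma=\Gamma_0$ on $[0,R]$ and $\Gamma'(r)=r/8$ for $r\ge3R$. Define
\[
P=\Gamma(r)+(1-\omega(r/R))P_b .
\]
Its Hessian is bounded by $C$.

We now wrap this landscape around the origin. Write $x=(\xi,x')\in\mathbb C\times\R^{d-2}$. For parameters $\tau,\vartheta$, let $x=\Xi(q)$ be given by
\[
\xi=\exp\bigl(\tau e^{-i\vartheta}(z+iy)\bigr),\qquad x'=\tau|\xi|q' .
\]
Then $\log|\xi|^2=\eps\,\alpha\cdot q$, where $\alpha=(\alpha_y,\alpha_z,0)=\frac{2\tau}\eps(\sin\vartheta,\cos\vartheta,0)$. We choose $\tau,\vartheta$ such that
\begin{equation}\label{eq:tilt}
\alpha_y=(1+o(1))\frac{a^3k^3\eps}8,\qquad\alpha_z=(1+o(1))\frac{10a}M,
\end{equation}
and such that $\frac{2\pi}{\tau N}\cos\vartheta$ and $\frac{2\pi}{\tau M}\sin\vartheta$ are integers. This is possible by rounding, because both numbers tend to infinity under \eqref{eq:tilt}. Note that
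\[
\tau\le C\eps/M,\qquad\tau R=o(\eps),\qquad\tau R^2=o(1).
\]
By the integrality conditions, the formula
\begin{equation}\label{eq:fstar}
f_*(\Xi(q))=\eps^{-1}\tau^2|\xi|^2\,(1+\eps P(q))
\end{equation}
defines a function on $\{\xi\ne0\}$. For $r\ge3R$ it is the quadratic form $|x'|^2/16+(\eps^{-1}+O(R^2))\tau^2|\xi|^2$. So $f_*$ extends to a smooth positive function on $\R^d\setminus\{0\}$, and we set $f_*(0)=0$. The shift $z\mapsto z+M$ corresponds to a linear similarity $\mathcal R$ with ratio $|\mathcal R|>1$, and $f_*(\mathcal Rx)=|\mathcal R|^2f_*(x)$.

\begin{lemma}\label{lem:PL}
We have $\nabla_{x'}f_*=\lambda x'$ for a function $\lambda\in[N^{-2},1/2]$ that equals $1/8$ on $\{|x'|\ge|\xi|\}$. Moreover,
\begin{equation}\label{eq:fbounds}
|\nabla_\xi f_*|\le Ck\tau|\xi|,\qquad\tfrac12\tau^2|\xi|^2\le\eps f_*\le2\tau^2|\xi|^2+2\eps\lambda|x'|^2 .
\end{equation}
Let $f_0=\eps^{-1}\tau^2|\xi|^2+|x'|^2$. Every convex combination of $f_0$ and $f_*$ satisfies \eqref{eq:PL} on $\R^d\setminus\{0\}$ with $C_L=C$ and $L=ca^2\eps/M^2$.
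\end{lemma}

\begin{proof}
We have $\lambda=\partial_rP/r$. The function $P_b$ is non-decreasing in $r$, with $\partial_rP_b\le o(1)r$. The derivative of the cut-off contributes at most $C\ell/R=o(\Gamma'(R))$, and only for $r\ge R$. Hence $\Gamma'/2\le\partial_rP\le r/2$. This gives the claims on $\lambda$, as well as $\lambda r\ge1/(4N)$ for $r\ge1$.

By convexity of $\Gamma$, we have $-C\le P\le C\ell+2\lambda r^2$, which gives the bounds on $f_*$. Differentiating \eqref{eq:fstar} at fixed $x'$ yields
\[
|\nabla_\xi f_*|\le\tau|\xi|\bigl(|\alpha|+|\nabla_{y,z}P|+\tau|2P-r\partial_rP|\bigr).
\]
Since $|2P-r\partial_rP|\le CR^2$, this completes \eqref{eq:fbounds}.

For $r\le3R$ there are orthogonal matrices $\mathsf U(q)$ with
\begin{equation}\label{eq:chart}
D\Xi=\tau|\xi|\,\mathsf U\,\bigl(I+\tfrac\eps2\,q'\otimes\alpha\bigr)=\tau|\xi|\,\mathsf U\,(I+O(\tau R)),\qquad|D^2\Xi|\le C\tau^2|\xi| .
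\end{equation}
In this region, the first and second derivatives of $f_*\circ\Xi$ are bounded by $CR\tau^2|\xi|^2$ and $C\tau^2|\xi|^2$. Thus $\Hess f_*$ is bounded by $C$. For $r\ge3R$ this follows from the explicit quadratic form.

A convex combination $f$ has the form \eqref{eq:fstar}, with $P$ replaced by a convex combination $\tilde P$ of $P$ and $r^2$. The lower bounds on $\lambda$ and $\lambda r$ and the upper bound on $\eps f_*$ hold for $f_0$ too, and pass to $f$ by linearity. For $r\ge1$ they imply
\[
f\le CN^2\eps^{-1}\lambda^2|x'|^2\le CN^2\eps^{-1}|\nabla f|^2 .
\]

Now let $r\le1$. If $\psi'(b_2-b_1)=0$, let $e=e_z$. Then $\partial_eP=a\varphi'u(ky)+S_0'\ge-4a/M$. Otherwise $\varphi=\varphi'=0$ and $|K'|=1/N\ge h|\psi'|$. In this case let $e=e_z+\operatorname{sgn}(K')e_y$. The monotonicity of $b_1,b_2$ again gives $\partial_eP\ge-4a/M$. In both cases, by \eqref{eq:tilt},
\[
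\partial_e(f\circ\Xi)=\tau^2|\xi|^2\bigl(\partial_e\tilde P+(1+\eps\tilde P)\,\alpha\cdot e\bigr)\ge5a\tau^2|\xi|^2/M .
\]
Hence $|\nabla f|\ge ca\tau|\xi|/M$, while $f\le2\tau^2|\xi|^2/\eps$.
\end{proof}

\subsection{Localization}
Until the proof of Theorem~\ref{thm:lower} we consider \eqref{eq:MSGD} with $f=f_*$. Its coefficients are Lipschitz and vanish at the origin of $\R^{2d}$, so the origin is never reached from another point. The law of the process is equivariant under $(x,v)\mapsto(\mathcal Rx,\mathcal Rv)$. It therefore induces a Feller process on the compact quotient $\mathcal Q$ of $\R^{2d}\setminus\{0\}$ by this map.

We show that a stationary process on $\mathcal Q$ rarely leaves the region $r,|\dot q|\le R/2$. Write $v=(v_\xi,v')$ and define
\[
Q=|v|^2+|x'+v'|^2,\qquad n^2=|\xi+v_\xi|^2+k\tau^2|\xi|^2,\qquad\Lambda=\log\frac{Q}{N^2\ell^4\tau^2n^2}.
\]
Then $\Lambda:\mathcal Q\to[-\infty,\infty]$ is continuous. On $\{\Lambda\le2\}$ we have $|v|+|x'|\le CN\ell^2\tau n$. With $w=\dot q=(D\Xi)^{-1}v$, it follows that on this set
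\begin{equation}\label{eq:good}
\begin{gathered}
n\asymp|\xi|,\qquad r+|w|\le CN\ell^2\le R/2,\qquad\eps f_*\le C\tau^2n^2,\\
\log H=\eps\,\alpha\cdot q+O(\ell).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:local}
For every invariant probability measure $\mathfrak m$ on $\mathcal Q$ and all $t\ge1$,
\[
\P_{\mathfrak m}\Bigl(\sup_{s\le t}\Lambda(X_s,V_s)\ge2\Bigr)\le Cte^{-\ell^2}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:PL} and $|\xi|\le n+|v|$,
\begin{align*}
\cL Q&=-2|v|^2-2v_\xi\cdot\nabla_\xi f_*-4\lambda\,x'\cdot v'-2\lambda|x'|^2+O(\eps f_*)\\
&\le-\tfrac13(|v|^2+\lambda|x'|^2)+C\tau^2n^2 .
\end{align*}
Let $\varrho=\tau|\xi|/n$. The drift of $\xi+v_\xi$ is $-\nabla_\xi f_*$. Since $\xi$ has two real components, $\Delta_v\log n^2=4k\tau^2|\xi|^2/n^4$. Hence \eqref{eq:fbounds} gives
\[
\cL\log n^2\ge-Ck(\varrho+\varrho^2)+2k\varrho^4\ge-Ck\min(1,\varrho).
\]
If $|v|\le|\xi|/2$, then $\varrho\le2\tau=o(N^{-2})$, and we use $|v|^2+\lambda|x'|^2\ge Q/(3N^2)$. If $|v|>|\xi|/2$, then $|x'|\le2|v|$ or $\lambda=1/8$, so that $|v|^2+\lambda|x'|^2\ge cQ$. For small $k_0$, both cases yield
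\[
\cL\Lambda\le\frac{\cL Q}Q-\cL\log n^2\le-cN^{-2}\qquad\text{on }\{0\le\Lambda<\infty\}.
\]
By \eqref{eq:good}, we also have $\eps f_*|\nabla_v\Lambda|^2\le CN^{-2}\ell^{-4}$ on $\{0\le\Lambda\le2\}$.

Let $\phi$ vanish on $(-\infty,0]$ and satisfy $\phi'(s)=e^{\ell^2s}-1$ on $[0,1]$. Let $\phi'$ be constant on $[1,j]$, decrease linearly to zero on $[j,j+1]$ and vanish afterwards. Then $\cL\phi(\Lambda)\le cN^{-2}(1-\phi'(\Lambda))$. Integrating against $\mathfrak m$, after smoothing the corners of $\phi'$, and letting $j\to\infty$ gives $\mathfrak m(1\le\Lambda<\infty)\le2e^{-\ell^2}$.

Next, $\mathfrak m(\Lambda=\infty)=\mathfrak m(\xi=v_\xi=0)=0$. Indeed, a continuous semimartingale accumulates no quadratic variation while it is zero. So $X_t=0$ at almost every time at which $v_\xi$ vanishes. Then also $V_t=\dot X_t=0$ at almost every such time. As the origin is never reached, these times form a null set.

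Finally, $\cL\omega(\Lambda)\le C\mathbf 1_{\{\Lambda\ge1\}}$. Apply It\^o's formula to $\omega(\Lambda)$ up to the first time at which $\Lambda\ge2$. By stationarity, the probability in the claim is at most $(1+Ct)\,\mathfrak m(\Lambda\ge1)$.
\end{proof}

\subsection{The periodic model}
By \eqref{eq:fstar} and \eqref{eq:chart}, the generator in the coordinates $(q,w)$ is, for $r,|w|\le R$,
\begin{equation}\label{eq:gen}
w\cdot\nabla_q-(w+\nabla P+\alpha)\cdot\nabla_w+(1+\eps P)\Delta_w+E_1\cdot\nabla_w+E_2:\Hess_w .
\end{equation}
Here $|E_1(q,w)|\le C\tau R(1+|w|)$ and $|E_2(q)|\le C\tau R$. These terms collect the factor $I+O(\tau R)$ in $D\Xi$, the force $\eps P\alpha$ and the acceleration $(D\Xi)^{-1}D^2\Xi(w,w)$. They are smooth and periodic in $(y,z)$, with first derivatives bounded by $C$.

We compare \eqref{eq:gen} with a Langevin dynamics in equilibrium. To this end we move the tilt $\alpha_z$ into the walls, where the process is rarely found. Let $S'$ be the multiple of $\omega(\hat z-3)$ with mean $\alpha_z$ over a period, and let $S(0)=0$. Then $0\le S'\le Ca/M$ and $S'$ is supported in $\{\psi=1\}$. The function $\alpha_zz-S(z)$ is periodic and bounded by $C$. On $\mathbb T=\R/N\Z\times\R/M\Z\times\R^{d-2}$ define
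\begin{gather*}
P_0=\Gamma_0(r)+P_b+\alpha_zz-S(z),\\
\sT_0=w\cdot\nabla_q-\nabla P_0\cdot\nabla_w,\qquad\cL_0=\sT_0+\Delta_w-w\cdot\nabla_w .
\end{gather*}
Let $\pi$ be the probability measure proportional to $e^{-P_0}dq$. From now on, $L^2$ refers to the product of $\pi$ with the standard Gaussian law of $w$.

With $\omega_R(s)=1-\omega(2s/R)$, define
\begin{gather*}
\tilde\cL=\cL_0+\sM:\Hess_w+F_0\cdot\nabla_w,\qquad\sM=\omega_R(r)(\eps PI+E_2),\\
F_0=\omega_R(r)\omega_R(|w|)E_1-\alpha_ye_y-S'e_z .
\end{gather*}
This generator agrees with \eqref{eq:gen} for $r,|w|\le R/2$. Its coefficients have Lipschitz constant at most $C$, and $|\sM|\le C\eps\ell^6$.

\begin{lemma}\label{lem:pi}
The measure $\pi$ has Poincar\'e constant at most $CM^2$. Moreover,
\[
\pi(\zeta\,\omega_R(r)\ne1)=o(1),\qquad\|P_0\|\le C,\qquad\|S'\|=o(\eps).
\]
\end{lemma}

\begin{proof}
We have $P_0=\Gamma_0(r)+hb_1(y)+\psi(z)B(y,r)+O(1)$, where
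\[
B=h(b_2-b_1)+(d-2)h\,\omega(r/\ell^2)\ge0 .
\]
The term $O(1)$ affects only the constants, and we drop it. The total mass of $e^{-P_0}$ is comparable to $MN^{d-1}$. Since $Ne^{-h}=\ell^2$, integration in $y$ and $q'$ gives $\pi(\psi=1)\le C(\ell^2/N)^{d-1}$. Therefore
\[
\|S'\|^2\le CM^{-2}(\ell^2/N)^{d-1}=o(\eps^2).
\]
The set $\{1\le\hat z\le4\}$ has measure $O(1/\ell)$, and $\{r\ge R/2\}$ has measure $o(1)$. The bound on $\|P_0\|$ follows from $P_0^2e^{-P_0}\le Ce^{-\Gamma_0/2}$.

For the Poincar\'e inequality, let $p$ be a unimodal weight on an interval $I$ with a maximum at $s_0$. The Cauchy-Schwarz inequality gives
\[
\int_I|\phi-\phi(s_0)|^2p\le|I|^2\int_I|\phi'|^2p .
\]
In particular $e^{-hb_1}$ has Poincar\'e constant at most $N^2$. The same is true for $e^{-\Gamma_0}$ by uniform convexity, and hence for the product of the two weights. Now fix $z_0\in[-M/4,M/4]$. Apply the displayed inequality in the variable $z$ with $s_0=z_0$, and then the product inequality on the slice $\{z=z_0\}$. This yields
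\[
\inf_{s\in\R}\int|\phi-s|^2e^{-P_0}\le CM^2\int|\partial_z\phi|^2e^{-P_0}+CMN^2\int_{\{z=z_0\}}|\nabla\phi|^2e^{-P_0}.
\]
Averaging over $z_0$ finishes the proof.
\end{proof}

Set $t_1=N^6$ and $t_2=N^{10d}$, and denote the time average over $[t_1,t_2]$ by $\operatorname{av}$.

\begin{lemma}\label{lem:mixing}
Let $a$ be sufficiently small. Let $p_t$ be the density of the $\tilde\cL$-process with respect to the reference measure. If $\|p_0\|\le e^{N^3}$, then
\[
\sup_{t\ge t_1}\|p_t-1\|\le CM\eps,\qquad\operatorname{av}\|\nabla_wp_t\|^2\le C\eps^2 .
\]
\end{lemma}

\begin{proof}
Put $g=p_t-1$ and $F=\sM w+F_0$. The forward equation reads
\[
\dot g=-\sT_0g-\nabla_w^*j,\qquad j=(I+\sM)\nabla_wg-Fp_t .
\]
By Lemma~\ref{lem:pi} and $\tau R=o(\eps)$, we have $\|F\|\le C\eps$. Pointwise, $|F|\le CaM^{-1}(1+|w|)$. So \eqref{eq:gauss} gives
\begin{equation}\label{eq:Fp}
\|Fp_t\|\le C\eps+CaM^{-1}(\|g\|+\|\nabla_wg\|).
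\end{equation}

The forward operator on $C_c^\infty$ is dissipative up to a constant, and its closure generates the evolution of $p_t$ in $L^2$. This follows as in \cite[Section~5.2]{HN}: an $L^2$-solution of $\tilde\cL\phi=s\phi$ is smooth by H\"ormander's theorem, and testing with cut-offs that are functions of $P_0+|w|^2/2$ shows that it vanishes if $s$ is large. We may therefore compute with smooth compactly supported $p_0$ and pass to the limit.

First, $\frac d{dt}\|g\|^2\le-\|\nabla_wg\|^2+C\|Fp_t\|^2$. Next, let $\sB\phi=-w\cdot\nabla\phi$. Then $\langle\dot g,\phi\rangle=-\langle g^\perp,\sB\phi\rangle$ and
\[
\langle\dot g,\sB\phi\rangle=\langle\bar g,\sA\phi\rangle-\langle g^\perp,w\cdot(\Hess\phi)w\rangle+\langle j,\nabla\phi\rangle .
\]
Since $\Hess P_0\ge-C$, Bochner's formula gives $\|\Hess\phi\|\le C(\|\sA\phi\|+\|\sB\phi\|)$. Also $\|g^\perp\|\le\|\nabla_wg\|$. Thus Lemma~\ref{lem:cross} applies with $n=C(\|\nabla_wg\|+\|Fp_t\|)$. As $\bar g$ has mean zero, Lemma~\ref{lem:pi} gives $D(g)\ge cM^{-2}\|\bar g\|^2$. For $E=\|g\|^2-c_1J(g)$ with small $c_1$, we obtain
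\[
\dot E\le-c\bigl(\|\nabla_wg\|^2+M^{-2}\|g\|^2\bigr)+C\|Fp_t\|^2 .
\]
For small $a$, \eqref{eq:Fp} allows us to replace the last term by $C\eps^2$, at the cost of halving $c$. Since $t_1/M^2\gg N^3$, Gronwall's inequality gives the first claim. Integration over $[t_1,t_2]$ gives the second.
\end{proof}

This fixes $a$. The next proposition shows that the process climbs.

\begin{proposition}\label{prop:current}
Let $k_0$ be sufficiently small. Under the assumptions of Lemma~\ref{lem:mixing}, the $\tilde\cL$-process satisfies
\[
\operatorname{av}\E[\alpha\cdot w_t]\ge c\,a^6k^6\eps^2 .
\]
\end{proposition}

\begin{proof}
Write $[\phi]$ for the mean of a function of $y$ over one period. We have $[e^U]\asymp[e^{-U}]\asymp1$ and $|U^{(j)}|\le Ck^j$ for $1\le j\le4$. Since $U'=aku'(ky)+o(1)$ uniformly,
\begin{equation}\label{eq:skew}
[(U')^3]=-\tfrac34a^3k^3+o(1).
\end{equation}

We construct an approximate corrector. Let $\delta\phi=\phi'-U'\phi$ and
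\[
c_1=e^U,\qquad c_3=\tfrac16c_1'',\qquad c_4=\tfrac14c_3',\qquad c_2=\tfrac12c_1'+\tfrac32\delta c_3 .
\]
Put $\hat c=[c_1-2\delta c_2]$, so that $\hat c\asymp1$ for small $k_0$. Let $c_0$ be the periodic function with $c_0(0)=0$ and $c_0'=c_1-2\delta c_2-\hat c$. Then $|c_0|\le CN$, and $|c_j|\le Ce^U$ for $1\le j\le4$. With the Hermite polynomials $\He_j$ of the standard Gaussian law, define
\[
\chi=\sum_{j=0}^4c_j(y)\He_j(w_y),\qquad Y=\zeta(z)\chi .
\]
On the support of $\zeta$ we have $\partial_yP_0=U'$. There the coefficient of $\He_j(w_y)$ in $\cL_0\chi$ is
\[
c_{j-1}'-jc_j+(j+1)\delta c_{j+1},
\]
where $c_j=0$ for $j\notin\{0,\dots,4\}$. It vanishes for $j=0,2,4$ and equals $-\hat c$ for $j=1$. For $j=3$ and $j=5$ it equals $\frac32(\delta c_3)'+4\delta c_4$ and $c_4'$, which are both $O(k^4e^U)$. Consequently
\begin{equation}\label{eq:corrector}
\tilde\cL Y=-\hat c\,w_y+R_1+R_2,
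\end{equation}
where
\begin{align*}
R_1&=\hat c(1-\zeta)w_y+\zeta(\cL_0\chi+\hat c\,w_y)+\zeta'w_z\chi,\\
R_2&=\sM_{yy}\,\partial_{w_y}^2Y+(F_0\cdot e_y)\,\partial_{w_y}Y .
\end{align*}

Given $(z,q')$ with $z$ in the support of $\zeta$, the law of $y$ under $\pi$ is proportional to $e^{-U}$. The conditional mean of $e^{2U}$ is therefore $[e^U]/[e^{-U}]\le C$. With Lemma~\ref{lem:pi} and $|\zeta'|\le C\ell/M=o(1/N)$, we get
\[
\|Y\|\le CN,\qquad\|R_1\|\le Ck^4+o(1),\qquad\|R_2\|\le C\eps\ell^6 .
\]
The velocity average of $R_1$ vanishes. By the Gaussian Poincar\'e inequality and Lemma~\ref{lem:mixing},
\[
\operatorname{av}|\langle R_1,p_t\rangle|\le(Ck^4+o(1))\eps,\qquad
\operatorname{av}|\langle R_2,p_t-1\rangle|\le CM\ell^6\eps^2=o(\eps).
\]

It remains to compute the main term
\[
\langle R_2,1\rangle=\int\zeta\,\bigl(2\eps\,\omega_R(r)Pc_2-\alpha_yc_1\bigr)\,d\pi+o(\eps).
\]
The definitions give $2c_2e^{-U}=\bigl(U+\tfrac12U''+\tfrac12(U')^2\bigr)'$. Hence
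\[
[c_2e^{-U}]=0,\qquad[2Uc_2e^{-U}]=-\tfrac12[(U')^3].
\]
Where $\zeta\omega_R(r)\ne0$, the function $P-U$ does not depend on $y$, so it does not contribute. By Lemma~\ref{lem:pi}, \eqref{eq:tilt} and \eqref{eq:skew},
\[
\langle R_2,1\rangle=\frac{-\frac\eps2[(U')^3]-\alpha_y}{[e^{-U}]}+o(\eps)=\frac{a^3k^3\eps}{4[e^{-U}]}+o(\eps).
\]
By Dynkin's formula, $\operatorname{av}\langle\tilde\cL Y,p_t\rangle=O(N/t_2)=o(\eps)$. So \eqref{eq:corrector} yields
\[
\hat c\,\operatorname{av}\langle w_y,p_t\rangle\ge\bigl(ca^3k^3-Ck^4-o(1)\bigr)\eps\ge\tfrac c2a^3k^3\eps,
\]
if $k_0$ is a small multiple of $a^3$.

Finally we bound the descent through the walls. Since $\alpha_zz-S(z)$ is bounded,
\[
\operatorname{av}\langle\alpha_zw_z,p_t\rangle=\operatorname{av}\langle S'w_z,p_t\rangle+O(1/t_2)=O(\|S'\|\,\eps)+O(1/t_2)=o(\eps^2).
\]
The claim follows from the last two displays and \eqref{eq:tilt}.
\end{proof}

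\subsection{Growth of the energy}
We use the following case of \cite[Theorem~1.1]{CMPZ}; see also \cite{DM}. Consider $dq=w\,dt$, $dw=b(q,w)\,dt+\varsigma(q)\,dW$ in $\R^{2d}$, where $b$ and $\varsigma$ are Lipschitz and $\varsigma\varsigma^\dagger$ is bounded and uniformly elliptic. Then the transition density at time $1$ is bounded by a constant that depends only on $d$, $|b(0)|$, the Lipschitz constants and the two-sided ellipticity bounds.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For any objective function, the drift and the diffusion coefficient of $\log H_t$ are bounded by $C$. In particular, for fixed $t$, the exponential moments of $\log(H_t/H_0)$ are bounded uniformly in the objective function and the starting point.

\emph{Step 1: Invariant measures.}
Let $f=f_*$ and let $\mathfrak m$ be an invariant probability measure on $\mathcal Q$. We claim that $\int\cL\log H\,d\mathfrak m>0$. Start the process from a lift of $\mathfrak m$. Let $\mathbb A_t$ be the event that $\Lambda<2$ on $[0,t]$. On this event, by \eqref{eq:good}, $(q,w)$ follows the dynamics $\tilde\cL$ up to time $t$.

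On $\mathbb A_1$, the position $q$ moves by at most $R$. By the density bound above and Lemma~\ref{lem:local}, the law of $(q_1,w_1)$ on $\mathbb T\times\R^d$, conditioned on $\mathbb A_1$, has a Lebesgue density bounded by $CR^2$. It is supported in $\{r,|w|\le R\}$. Its density with respect to the reference measure is therefore at most $e^{CR^2}\le e^{N^3}$.

Start an $\tilde\cL$-process from $(q_1,w_1)$, coupled to agree with the original process until $\Lambda$ reaches $2$. Proposition~\ref{prop:current} applies to it. By Lemma~\ref{lem:mixing}, its increment of $q$ over $[t_1,t_2]$ has second moment at most $Ct_2^2$. The same bound holds for the corresponding increment of $\log H$. We use the last part of \eqref{eq:good} on $\mathbb A_{t_2+1}$, and the Cauchy-Schwarz inequality and Lemma~\ref{lem:local} on its complement. This gives
\begin{align*}
(t_2-t_1)\int\cL\log H\,d\mathfrak m&=\E[\log H_{t_2+1}-\log H_{t_1+1}]\\
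&\ge ca^6k^6\eps^3(t_2-t_1)-C\ell-Ct_2^{3/2}e^{-\ell^2/2}>0 .
\end{align*}
From now on $N$ is fixed.

\emph{Step 2: A finite time horizon.}
There is $T>0$ such that, for $f=f_*$, we have $\E[\log(H_T/H_0)]\ge2$ for every nonzero starting point. Otherwise there are times $T_j\to\infty$ and starting points for which this fails. The corresponding expected occupation measures on $\mathcal Q$, normalized by $T_j$, have a limit point $\mathfrak m$. This measure is invariant. Since $\cL\log H$ is continuous on $\mathcal Q$, it satisfies $\int\cL\log H\,d\mathfrak m\le0$, contrary to Step~1.

\emph{Step 3: Smoothing at the origin.}
For $\iota>0$ let
\[
f=f_0+\omega(\iota\log|x|)\,(f_*-f_0).
\]
This function is smooth, equals $f_0$ near the origin and equals $f_*$ outside a ball. Both $f_0/|x|^2$ and $f_*/|x|^2$ are bounded above and away from zero. The derivatives of the cut-off contribute $O(\iota|x|)$ to the gradient and $O(\iota)$ to the Hessian. For small $\iota$, Lemma~\ref{lem:PL} therefore shows that $f\in\cC_d(\kappa)$ with
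\[
\kappa\le Ca^{-2}M^2/\eps=Ca^{-2}\,\eps^{-\frac{d+5}{d+1}}\,\ell^{4d}.
\]
As $a$ depends only on $d$, this proves the bound on $\kappa$ and (i).

The rescaled functions $|\mathcal R|^{-2j}f(\mathcal R^j\cdot)$ have uniformly Lipschitz gradients and equal $f_*$ outside balls that shrink to the origin. So the coefficients of their equations converge uniformly to those for $f_*$. By the stability of Lipschitz equations, the moment bound and Step~2, there is $H_*$ such that the process with objective function $f$ satisfies
\[
\E[\log(H_T/H_0)]\ge1\qquad\text{whenever }H_0\ge H_* .
\]

\emph{Step 4: Conclusion.}
By the moment bound, there is a small $s>0$ such that, for $H_0\ge H_*$,
\[
\E[(H_T/H_0)^{-s}]\le1-s+C's^2\le e^{-s/2}.
\]
Hence $e^{sj/2}H_{jT}^{-s}$, stopped at the first $j$ with $H_{jT}<H_*$, is a supermartingale. With probability at least $1-(H_*/H_0)^s$ it stays below $H_*^{-s}$. In that case $H_{jT}>e^{j/2}H_*$ for all $j$. The oscillation of $\log H_t$ on $[jT,(j+1)T]$ is almost surely $o(j)$, which proves (ii). Finally, It\^o's formula gives
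\[
\E[H_t]\le\E[H_0]+\frac\sigma2\int_0^t\E[f(X_{t'})]\,dt' .
\]
The left side grows exponentially along $t=jT$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}~(i). For the lower bound, choose $1/\eps=c(\log\kappa)^{-4d}\kappa^{(d+1)/(d+5)}$ with small $c$. The classes $\cC_d(\kappa)$ increase with $\kappa$, so for large $\kappa$ the function from Theorem~\ref{thm:lower} belongs to $\cC_d(\kappa)$. By Theorem~\ref{thm:lower}~(iii), $r_d(\kappa)\ge\mu/\sigma=1/(2d\eps)$.
\end{proof}

\end{document}
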